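# Learning extreme conditional Expected Shortfall at a nearly optimal rate when the tail is close to an unknown network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the Expected Shortfall and Conditional Tail Moments of a response given covariates, at tail levels $\alpha\le 1/n$, where $n$ is the sample size. The conditional log-quantile is assumed to grow at most linearly in $\log(1/\alpha)$ and to lie within $O(\alpha^\beta)$ of an unknown *tame* function, that is, a function definable in a fixed countable o-minimal structure. ReLU and eLU networks of any depth are tame, and so are the quantile functions of Burr, Weibull and lognormal laws and of their finite mixtures. We construct one estimator, which is given neither the architecture, nor $\beta$, nor an anchor point, whose logarithmic error is at most $\log(1/\alpha)\,n^{-\beta/(2\beta+1)+o(1)}$ for moments of order below the inverse tail-index. The bound holds almost surely, at almost every covariate value, and uniformly in $\alpha\le1/n$. It requires continuous conditional laws, covariates with a density, and independent or geometrically absolutely regular data. The exponent depends neither on the dimension nor on the second-order parameter, and equals $1/2$ when there is no remainder. For finite $\beta$ it cannot be improved, even without covariates. The main tool is an extrapolation inequality for tame families near generic weights. The guarantee is asymptotic for each fixed distribution, which is unavoidable, and the estimator uses exhaustive search.

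*Keywords:* Extreme-value theory, risk measure estimation, neural networks, o-minimal structures, rates of convergence.

62G32, 62G20, 68T07, 03C64.

## 1. Introduction

Capital requirements are meant to cover losses that may be larger than any on record. They are often based on the Expected Shortfall (ES), which takes the size of the tail losses into account and is coherent in the sense of [6]. In practice the risk also depends on covariates, such as recent returns or market indicators. Let $X$ be a loss, $W\in\mathbb R^D$ a covariate, and $q(\cdot\mid w)$ the quantile function of $X$ given $W=w$. The Conditional Tail Moment (CTM) of order $p>0$, introduced in [13], is

$$\mathtt{CTM}_p(1-\alpha\mid w)=\frac1\alpha\int_0^\alpha q^p(1-u\mid w)\,\mathrm du,$$

and $\mathtt{ES}=\mathtt{CTM}_1$. When $\alpha\le1/n$, these quantities can only be reached by extrapolation.

The classical method [26] extrapolates along a Pareto tail. If the tail at level $\alpha$ is Pareto up to a relative error $O(\alpha^\beta)$, the best rate for the tail-index is $n^{-\beta/(2\beta+1)}$ [11, 17]. Here $\beta$ is the absolute value of the second-order parameter, which is often small. Bias reduction adds a power correction to the model [8, 15], and the recent work [30] on the tail-index handles any fixed number of corrections whose exponents are multiples of one unknown exponent. Lognormal or log-gamma tails have no such expansion. For tails of this kind, the limited range of the usual extrapolations is studied in [2], and models accurate on a logarithmic scale are developed in [24]. With covariates, one either smooths locally, at a cost that grows with $D$ [13], or assumes a regression structure of known form [16, 25].

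Neural networks (NN) have been proposed to reduce the bias and to handle covariates [3, 22]; see [14] for a survey. Allouche, Girard and Gobet [4] design a network with eLU and ReLU units for the extreme CTM and bound its approximation error under a $J$-th order condition. They do not analyze the statistical error, and they name covariates and lighter tails as open directions. These points lead to one question: *if some network describes the tail well, how accurately can the extreme CTM be learned from data?* Usual learning theory does not answer it. Two networks can agree on the whole range of the sample and differ beyond it, even when their weights are bounded.

We answer the question for all architectures at once. Suppose that the conditional log-quantile grows at most linearly in $\log(1/\alpha)$ and is within $O(\alpha^\beta)$ of some network, or more generally of some tame function. Under the sampling conditions listed in the abstract, a single estimator has logarithmic error at most

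$$\log(1/\alpha)\;n^{-\beta/(2\beta+1)+o(1)}$$

at almost every covariate value, almost surely and uniformly in $\alpha\le1/n$ (Theorem 5). For finite $\beta$ the exponent is optimal (Theorem 6). The classical exponent is thus preserved when the Pareto model is replaced by an *unknown* formula in any number of covariates, and $\beta$ now measures the distance to that formula. In particular, lognormal, Weibull and Burr tails whose parameters are networks of the covariates are all learned at the rate $n^{-1/2}$, up to logarithms, at every level $\alpha=n^{-c}$ with $c\ge1$.

The main new ingredient is Theorem 3. Near generic weights, two members of a tame family of at most linear growth that are close at finitely many consecutive levels remain close at all higher levels. Inequalities of this type are classical for exponential sums [21]. For general analytic functions, extrapolation typically loses a power of the accuracy [9]; see also [1]. O-minimality has been used to bound the in-distribution sample complexity of networks [18]. We use it here outside the range of the data, through the decomposition theorem of Kurdyka and Parusiński [19].

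The statistical part borrows four known ideas: the comparison sets of Yatracos [28], selection from a countable list of hypotheses [7, 10], the combination of estimators through their error bounds [20], and randomization to obtain lower bounds at a fixed distribution [5]. Our estimator is not the one trained in [4], and we do not claim that it is computationally efficient.

Section 2 presents the framework, the inequality and the estimator. Lower bounds are given in Section 3, examples in Section 4, and a conclusion in Section 5. Preliminary results and proofs are collected in Appendix A and Appendix B.

## 2. Extrapolation principle for tame tails

Let $(W_i,X_i)_{i\ge1}$ be a stationary sequence distributed as $(W,X)$. Denote by $P_W$ the law of $W$ and by $F(\cdot\mid w)$ the conditional distribution function. The case $D=0$ corresponds to the absence of covariates. With the convention $\log x=-\infty$ for $x\le0$, set

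$$T(w,y)=\log q(1-e^{-y}\mid w),\qquad y>0 .$$

This function is nondecreasing in $y$. If $z=\log(1/\alpha)$ and $q(1-\alpha\mid w)>0$, then

$$\mathtt{CTM}_p(1-\alpha\mid w)=\int_0^\infty \exp\big(pT(w,z+s)-s\big)\,\mathrm ds. \tag{1}$$

### 2.1. Theoretical framework

The sampling assumption is the following.

**(S)** $W$ has a density and $F(\cdot\mid w)$ is continuous for all $w$. The absolute regularity coefficients of $(W_i,X_i)_{i\ge1}$ satisfy $b(m)=O(e^{-cm})$ for some $c>0$.

Independent data are included. The density of $W$ need not be smooth or bounded below.

Fix a countable collection of basic functions containing the exponential. A subset of $\mathbb R^a$ is *definable* if it can be described by a finite first-order formula using $+$, $\times$, $<$, the basic functions and real constants. It is *0-definable* if only rational constants are needed. A function is definable if its graph is. We assume that this structure is *o-minimal*: every definable subset of $\mathbb R$ is a finite union of points and intervals [12]. Definable functions are then called *tame*.

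The exponential alone generates an o-minimal structure [27]. By [23], one may add the Gaussian distribution function and the incomplete gamma functions with rational shape, and we do so in the examples. Tame functions are closed under algebraic operations, composition, inversion, differentiation and definition by cases. Hence every feedforward network with ReLU, eLU, sigmoid or softplus activations is a 0-definable function of its inputs and weights.

Our main assumption involves a parameter $\beta\in(0,\infty]$ and a nonempty open set $\Omega\subset\mathbb R^D$.

**($\mathbf T_\beta$)** There exist a tame function $f:\mathbb R^D\times(0,\infty)\to\mathbb R$ and $K_0>0$ such that, for every $w\in\Omega$, $f(w,y)=O(y)$ as $y\to\infty$ and

$$|T(w,y)-f(w,y)|\le K_0e^{-\beta y}\quad\text{for all }y>K_0 .$$

When $\beta=\infty$, we read $e^{-\beta y}=0$, $1/(2\beta+1)=0$ and $\beta/(2\beta+1)=1/2$. The remainder need not be continuous in $w$ or $y$. The limit $\gamma(w)=\lim_{y\to\infty}f(w,y)/y\in[0,\infty)$ exists by o-minimality. It is the tail-index for heavy tails and is zero for lighter ones.

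For comparison, recall the conditions used in [4] when $D=0$. Write $q(1-1/t)=t^\gamma L(t)$, with $\gamma>0$ and $L$ slowly varying.

**($\mathbf B_J$)** For all $x>0$, as $t\to\infty$,

$$\log\frac{L(tx)}{L(t)}=\sum_{j=2}^JA_2(t)\cdots A_j(t)R_j(x)+o\big(A_2(t)\cdots A_J(t)\big).$$

Here $A_j\to0$ has an eventually constant sign, $|A_j|$ is regularly varying with index $\rho_j\le0$, and $R_j(x)=\int_1^xx_2^{\rho_2-1}\int_1^{x_2}\cdots\int_1^{x_{j-1}}x_j^{\rho_j-1}\,\mathrm dx_j\cdots\mathrm dx_2$.

**($\mathbf C_J$)** $A_j(t)=c_jt^{\rho_j}$ with $c_j\ne0$ and $\rho_j<0$, for $j=2,\dots,J$.

### 2.2. Basic properties

Our assumption contains the setting of [4], and it can be checked on the survival function.

**Proposition 1.** *Let $D=0$.*

*(i) Conditions* ($\mathbf B_J$) *and* ($\mathbf C_J$) *imply* ($\mathbf T_\beta$) *with $\beta=|\rho_2+\dots+\rho_J|$. One can take for $f$ an affine function plus $J-1$ eLU units.*

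*(ii) Let $G$ be a positive tame function with $G(x)=O(x^{-\varepsilon})$ for some $\varepsilon>0$, and let $\beta<\infty$. If $1-F(x)=G(x)\big(1+O(G(x)^\beta)\big)$ as $x\to\infty$, then* ($\mathbf T_\beta$) *holds.*

A point of $\mathbb R^a$ is *generic* if it belongs to no 0-definable set with empty interior. There are countably many such sets, all Lebesgue-null, so almost every point is generic. The weights of a given network may still be non-generic, for instance if one of them is zero. The next standard fact removes this difficulty by a change of parameterization.

**Proposition 2.** *Let $f$ be tame. Let $d$ be the smallest integer such that $f=g_{\theta^\star}$ for some $\theta^\star\in\mathbb R^d$ and some 0-definable function $(\theta,w,y)\mapsto g_\theta(w,y)$. For such a representation, $(\theta^\star,w)$ is generic for Lebesgue-almost every $w$.*

We call $d$ the number of free parameters of $f$. For a network, it is at most the number of weights.

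### 2.3. An extrapolation inequality for networks

The obstacle already appears with one ReLU unit $\sigma^{\mathtt R}(x)=\max(x,0)$:

$$g_\theta(y)=\gamma y+\sigma^{\mathtt R}(\theta y-1). \tag{2}$$

For $\theta>0$, the functions $g_\theta$ and $g_0$ coincide up to $y=1/\theta$ and then separate. No inequality can therefore control the extrapolation on a neighbourhood of $\theta=0$. We show that this never happens near a generic point. In the sequel, a *box* is a product of nondegenerate compact intervals with dyadic rational endpoints.

**Theorem 3.** *Let $g:\mathbb R^d\times\mathbb R^D\times(0,\infty)\to\mathbb R$ be 0-definable. Let $(\theta^\star,w^\star)$ be a generic point such that $g_{\theta^\star}(w^\star,y)=O(y)$. Then there exist a box $B\times V$ containing this point in its interior and an integer $K\ge1$ with the following properties. The function $g$ is continuous on $B\times V\times[K,\infty)$ and satisfies there*

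$$|g_\theta(w,y)-g_{\theta'}(w,y)|\le Ky\|\theta-\theta'\|_\infty,\qquad |g_\theta(w,y)-g_\theta(w,y')|\le K|y-y'|. \tag{3}$$

*Moreover, for all $\theta,\theta'\in B$, $w\in V$, $y\ge K$ and $z\ge y+d$,*

$$|g_\theta(w,z)-g_{\theta'}(w,z)|\le z\,y^{2d}\max_{0\le j<d}|g_\theta(w,y+j)-g_{\theta'}(w,y+j)|. \tag{4}$$

A maximum over the empty set is zero. Inequality (4) is linear in the discrepancy, and the box does not shrink as the anchor $y$ grows. Both facts matter, since $y$ will be of order $\log n$. No identifiability of the weights is assumed. Indeed, weights whose effect is exponentially small in $y$ may be impossible to estimate from the data above the anchor.

### 2.4. Estimation of conditional tail moments

A *model* is a tuple $(g,B,V,K,\beta)$. Here $B\subset\mathbb R^d$ and $V\subset\mathbb R^D$ are boxes, $d\ge0$ and $K\ge1$ are integers, $\beta\in\mathbb Q_{>0}\cup\{\infty\}$, and $g$ is a continuous 0-definable function on $B\times V\times[K,\infty)$ satisfying (3). Inequality (4) is not required. The model is *true* if there exists $\theta^\star\in B$ such that

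$$|T(w,y)-g_{\theta^\star}(w,y)|\le Ke^{-\beta y}\quad\text{for $P_W$-almost all $w\in V$ and all $y>K$}. \tag{5}$$

Otherwise it is *false*. There are countably many models, and we list them once and for all in an arbitrary order.

The estimator is defined for $n=2^k$, $k\ge2$. For other sample sizes, only the first $2^{\lfloor\log_2n\rfloor}$ observations are used. The construction has three steps.

*Step 1: fitting.* For a given model, put

$$r_n=n^{-\beta/(2\beta+1)},\qquad t_n=(\log n)^5r_n,\qquad y_n=K+1+\Big\lfloor\frac{\log n}{2\beta+1}\Big\rfloor,$$

$$\tau_n(y)=Ke^{-\beta y}+1/n,\qquad \delta_n(y)=(\log n)^2\sqrt{e^y/n}.$$

Consider the grids $B_n=B\cap n^{-2}\mathbb Z^d$ and $\mathcal Y_n=n^{-1}\mathbb Z\cap(K,\,y_n+d+\log\log n]$. Let $\mathcal A_n$ consist of

- the intersections of $V$ with the half-open dyadic cubes of side between $1/n$ and $1$;
- the sets $\{w\in V:g_\theta(w,y)-g_{\theta'}(w,y)>t_n\}$, for $\theta,\theta'\in B_n$ and $y\in\mathcal Y_n$.

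The following statistic compares the frequency of exceedances of a curve $h$ with the nominal frequency $e^{-y}$ on a region $A$:

$$Z_n(A,h,y)=\frac1n\sum_{i=1}^n\mathbb 1_{\{W_i\in A\}}\Big(e^y\,\mathbb 1_{\{\log X_i>h(W_i)\}}-1\Big).$$

A weight $\theta\in B_n$ is *admissible* if, for all $A\in\mathcal A_n$ and $y\in\mathcal Y_n$,

$$Z_n\big(A,g_\theta(\cdot,y)+\tau_n(y),y\big)\le\delta_n(y),\qquad Z_n\big(A,g_\theta(\cdot,y)-\tau_n(y),y\big)\ge-\delta_n(y). \tag{6}$$

The model is *retained* if $K<\log n$ and an admissible weight exists. In that case, $\hat\theta_n$ is the first admissible weight in lexicographic order.

*Step 2: extrapolation.* For a retained model and $w\in V$, collect the weights that agree with the fit on the anchor window:

$$\Theta_n(w)=\Big\{\theta\in B:\max_{0\le j<d}|g_\theta(w,y_n+j)-g_{\hat\theta_n}(w,y_n+j)|\le2t_n\Big\}.$$

For $z\ge\log n$, form the interval

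$$I_n(w,z)=\Big[\min_{\theta\in\Theta_n(w)}g_\theta(w,z)-Ke^{-\beta z},\ \max_{\theta\in\Theta_n(w)}g_\theta(w,z)+Ke^{-\beta z}\Big].$$

**Proposition 4.** *Assume* (**S**) *and fix a model. The following holds almost surely along $n=2^k$.*

*(i) If the model is false, it is retained for only finitely many $n$.*

*(ii) If the model is true, it is retained for all large $n$. Moreover, for $P_W$-almost every $w\in V$, there is $n_0$ such that $T(w,z)\in I_n(w,z)$ for all $n\ge n_0$ and $z\ge\log n$.*

*Step 3: aggregation.* Fix $w$ and $z\ge\log n$. If the $i$-th model is retained and its box $V$ contains $w$, let $\Pi_i$ be the projection of $\mathbb R$ onto its interval $I_n(w,z)$. Otherwise, let $\Pi_i$ be the identity. Define

$$\hat T_n(w,z)=\Pi_1\circ\Pi_2\circ\dots\circ\Pi_k(0).$$

In view of (1), the estimator of the CTM is

$$\widehat{\mathtt{CTM}}_p(1-\alpha\mid w)=\int_0^\infty\exp\big(p\hat T_n(w,\log(1/\alpha)+s)-s\big)\,\mathrm ds. \tag{7}$$

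It does not depend on the objects $f$, $\beta$, $K_0$ and $\Omega$ of the assumption. Our main result is the following.

**Theorem 5.** *Assume* (**S**) *and* ($\mathbf T_\beta$) *with $\beta\in\mathbb Q_{>0}\cup\{\infty\}$, and let $d$ be the number of free parameters of $f$. Almost surely, for $P_W$-almost every $w\in\Omega$,*

$$\sup_{z\ge\log n}\frac{|\hat T_n(w,z)-T(w,z)|}{z}=O\big((\log n)^{2d+5}\,n^{-\beta/(2\beta+1)}\big), \tag{8}$$

*and, for every $p>0$ such that $p\gamma(w)<1$,*

$$\sup_{0<\alpha\le1/n}\frac{1}{\log(1/\alpha)}\left|\log\frac{\widehat{\mathtt{CTM}}_p(1-\alpha\mid w)}{\mathtt{CTM}_p(1-\alpha\mid w)}\right|=O\big((\log n)^{2d+5}\,n^{-\beta/(2\beta+1)}\big). \tag{9}$$

*If* ($\mathbf T_\beta$) *holds with an irrational $\beta>0$, the same statements hold with right-hand side $O(n^{-\beta/(2\beta+1)+\varepsilon})$, for every $\varepsilon>0$.*

The architecture and the dimension thus have no effect on the exponent of $n$. The ratio in (9) tends to one as long as $\log n\le\log(1/\alpha)\le n^{\beta/(2\beta+1)-\varepsilon}$. No moment of order $2p$ is needed, because the fit only uses counts of exceedances. The statement is also local: different regions $\Omega$ may have different formulas and different values of $\beta$, and each region gets its own rate.

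## 3. Optimality

In this section the data are independent and there is no covariate. Estimators may be randomized, so the bounds also apply when covariates independent of $X$ are observed.

First, Theorem 5 cannot hold uniformly over the weights. In (2), take $0<\gamma<1/p$ and compare $\theta=0$ with $\theta=1/(2\log n)$. The two samples can be coupled so as to coincide with probability at least $1-1/n$. Yet the log-quantiles differ by at least one at all levels $\alpha\le n^{-4}$, so the log-CTMs stay apart by Lemma 9(ii) below.

Since the upper bound concerns a fixed distribution, the lower bounds should do so too.

**Theorem 6.** *(i) Let $f$ be a tame function of $y$ such that $f(y)\to\infty$ and $f(y)/y\to\gamma<1/p$. Let $\beta\in(0,\infty)$, $\alpha_n\le1/n$, $z_n=\log(1/\alpha_n)$ and $m_n=\inf_{[z_n,3z_n]}f'$. There exists $c>0$ with the following property. For every sequence of positive estimators $\tilde C_n$, there is a continuous distribution such that*

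$$T(y)=f(ay-b)+O(e^{-\beta y})\quad\text{for some }a\in[1,2],\ b\ge0,$$

*and*

$$\limsup_{n\to\infty}\mathbb P\left(\left|\log\frac{\tilde C_n}{\mathtt{CTM}_p(1-\alpha_n)}\right|\ge c\,m_nz_n\,n^{-\beta/(2\beta+1)}\right)\ge\frac14.$$

*(ii) Let $0<\gamma<1/p$. There exists $c>0$ such that, for every sequence of positive estimators $\tilde C_n$, some continuous distribution with tail-index $\gamma$ satisfies* ($\mathbf B_J$) *for all $J\ge2$, with all $\rho_j=0$, and*

$$\limsup_{n\to\infty}\mathbb P\left(\left|\log\frac{\tilde C_n}{\mathtt{CTM}_p(1-n^{-2})}\right|\ge c\right)\ge\frac14.$$

If $\gamma>0$, then $m_n\to\gamma$. For rational $\beta$, part (i) then matches (9) up to a power of $\log n$, however small $\alpha_n$ is. If $\gamma=0$, one still has $f'(y)\ge y^{-2}$ eventually, since $f$ would otherwise be bounded. The bounds then match up to a power of $\log n$ at all polynomial levels. Knowing the formula up to two parameters therefore does not improve the exponent.

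Part (ii) shows that tameness cannot be replaced by regular variation, even of all orders. Its proof perturbs the tame tail $T(y)=\gamma y+\sqrt y$, which is itself learned at the rate $n^{-1/2}$ up to logarithms.

## 4. Illustration on usual distributions

Table 1 lists consequences of Theorem 5 under (**S**). The estimator is the same in every row.

| Tail | $\beta$ | Logarithmic error at $\alpha=n^{-c}$, $c\ge1$ |
|---|---|---|
| ($\mathbf B_J$) and ($\mathbf C_J$) | $\lvert\rho_2+\dots+\rho_J\rvert$ | $n^{-\beta/(2\beta+1)+\varepsilon}$ |
| Student, Fisher–Snedecor, inverse gamma | every finite value | $n^{-1/2+\varepsilon}$ |
| Pareto, generalized Pareto, Burr, Fréchet | $\infty$ | $n^{-1/2}(\log n)^{O(1)}$ |
| Weibull, normal, lognormal | $\infty$ | $n^{-1/2}(\log n)^{O(1)}$ |
| Gamma and log-gamma, with rational shape | $\infty$ | $n^{-1/2}(\log n)^{O(1)}$ |
| $T(w,y)$ within $O(e^{-\beta y})$ of a ReLU/eLU network | $\beta$ | $n^{-\beta/(2\beta+1)+\varepsilon}$ |

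Table 1: Upper bounds for the extreme CTM when $p\gamma<1$. Here $\varepsilon>0$ is arbitrary.

The first row is Proposition 1(i). In the second row, the survival function is $x^{-1/\gamma}$ times a convergent series in $1/x$, and Proposition 1(ii) applies to each truncation. In the next three rows, the distribution function is tame, and hence so is its inverse.

Finite mixtures of the laws in these three rows are also tame, although their quantiles generally have no explicit expression. The mixture weights and the real parameters, other than the rational shapes, may in addition be continuous networks of $w$. Condition ($\mathbf T_\infty$) then holds on every bounded open set.

For the lognormal and log-gamma laws, the classical second-order function decays only logarithmically. The usual bias conditions then allow only a power of $\log n$ order statistics, and give logarithmic rates. Theorem 5 gives an almost parametric rate without being told the family.

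## 5. Conclusion

When the conditional log-quantile has at most linear growth and is within $O(\alpha^\beta)$ of a tame function, the optimal exponent for learning the extreme ES and CTM under (**S**) is $\beta/(2\beta+1)$. It is attained without knowledge of the function, for heavy and light tails, and in any dimension. An approximation theorem of this form for a network architecture therefore yields a statistical rate.

The constants, and the sample size from which the rate applies, depend on the distribution and may be very large. It remains open whether a gradient-based training method, suitably penalized, can replace the search over models.

## Appendix A. Preliminary results

We use the following facts. The first three are standard, see [12, Chapters 3, 4, 6 and 7].

**(O1)** A tame function of $y$ is eventually $C^1$, monotone and of constant sign. In particular, it has a limit in $[-\infty,\infty]$.

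**(O2)** A 0-definable set is a finite union of 0-definable cells, and on a non-open cell one coordinate is a 0-definable function of the others. A definable set with empty interior is Lebesgue-null. If a definable $N\subset\mathbb R^a\times\mathbb R^{a'}$ has empty interior, then so does the set of $x$ whose fibre $N_x$ has nonempty interior. The set of points near which a definable function is not $C^1$ has empty interior.

**(O3)** Every nonempty 0-definable set contains a 0-definable point.

**(O4)** [19, Theorem 1.2]. Let $(\Gamma_t)$ be a definable family of subsets of $\mathbb R^a$. There exist a constant $M$, independent of $t$, and finitely many definable families $(\Gamma^\ell_t)$ partitioning $\Gamma_t$, such that any two points $x,x'$ of $\Gamma_t^\ell$ are joined in $\Gamma^\ell_t$ by an arc of length at most $M\|x-x'\|_2$.

The first lemma is the linear version of Theorem 3.

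**Lemma 7.** *Let $u_1,\dots,u_d$ be tame functions of $y$ that are $O(y)$. There exists $y_0$ such that, for every linear combination $u$ of them, every $y\ge y_0$ and every $z\ge y+d$,*

$$|u(z)|\le z\,y^{2d-1}\max_{0\le j<d}|u(y+j)|.$$

*Proof.* If $v$ is tame, eventually positive and $O(y)$, then $v(y)/y$ is eventually monotone with a finite limit. Therefore

$$v(z)/z\le2v(y)/y\quad\text{for $z\ge y$ and $y$ large}. \tag{A.1}$$

Let $m\le d$ be the dimension of the space spanned by the germs of the $u_i$ at infinity. The case $m=0$ is trivial. By (O1), the ratio of two nonzero germs has a limit. Gaussian elimination thus gives a basis $v_1,\dots,v_m$ of eventually positive germs with $v_{i+1}/v_i\to0$.

We claim that every such family of tame functions that are $O(y)$ satisfies the following. There is $C$ such that, for $y$ large and every $u=\sum_ic_iv_i$,

$$\max_{i\le m}|c_i|\,v_i(y+m-1)\le Cy^{3(m-1)/2}\max_{0\le j<m}|u(y+j)|. \tag{A.2}$$

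This is clear for $m=1$. For $m\ge2$, define

$$\mathcal Lu(y)=u(y+1)-\frac{v_m(y+1)}{v_m(y)}\,u(y).$$

Then $\mathcal Lv_m=0$, and (A.1) gives $|\mathcal Lu(y)|\le4\max(|u(y)|,|u(y+1)|)$ for $y$ large. For $i<m$, set $Q_i=v_i/v_m$, which tends to infinity. We have

$$h_i(y):=\mathcal Lv_i(y)=v_i(y+1)\Big(1-\frac{Q_i(y)}{Q_i(y+1)}\Big)=v_m(y+1)\big(Q_i(y+1)-Q_i(y)\big).$$

Eventually $(\log Q_i)'\ge y^{-3/2}$. Indeed, by (O1) the opposite inequality would otherwise hold eventually, and $Q_i$ would be bounded. Consequently, for $y$ large,

$$\tfrac12y^{-3/2}v_i(y+1)\le h_i(y)\le v_i(y+1). \tag{A.3}$$

For $i\le m-2$, the ratio $Q'_{i+1}/Q'_i$ has a limit by (O1), and this limit is $0$ by l'Hôpital's rule. Cauchy's mean value theorem then gives $h_{i+1}/h_i\to0$.

The induction hypothesis therefore applies to $\mathcal Lu=\sum_{i<m}c_ih_i$. For $i<m$, it bounds $|c_i|h_i(y+m-2)$ by a constant times $y^{3(m-2)/2}\max_{0\le j<m}|u(y+j)|$. Together with (A.3), this gives (A.2) for the indices $i<m$. The last index follows from $c_mv_m=u-\sum_{i<m}c_iv_i$, evaluated at $y+m-1$. The claim is proved.

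Finally, for $z\ge y+d$, (A.1) and (A.2) give

$$|u(z)|\le\frac{2z}{y}\sum_{i\le m}|c_i|v_i(y+m-1)\le2mC\,z\,y^{3(m-1)/2-1}\max_{0\le j<d}|u(y+j)|.$$

This implies the result for $y$ large. □

Under (**S**), the variable $E_i=-\log(1-F(X_i\mid W_i))$ is standard exponential and independent of $W_i$. Moreover, $\log X_i=T(W_i,E_i)$ almost surely. Introduce

$$\xi_n(A,y,s)=\frac1n\sum_{i=1}^n\mathbb 1_{\{W_i\in A\}}\big(e^y\mathbb 1_{\{E_i>y+s\}}-1\big).$$

Since $T(w,\cdot)$ is nondecreasing, the following implications hold:

$$\begin{aligned}h(W_i)>T(W_i,y+s)\text{ for all }W_i\in A&\ \Longrightarrow\ Z_n(A,h,y)\le\xi_n(A,y,s),\\ h(W_i)<T(W_i,y+s)\text{ for all }W_i\in A&\ \Longrightarrow\ Z_n(A,h,y)\ge\xi_n(A,y,s).\end{aligned} \tag{A.4}$$

**Lemma 8.** *Assume* (**S**), *fix a model and set $s_n=(\log n)^4r_n$. Almost surely, for all large $n=2^k$, all $A\in\mathcal A_n$, $y\in\mathcal Y_n$ and $s\in\{0,\pm s_n\}$,*

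$$|\xi_n(A,y,s)-P_W(A)(e^{-s}-1)|\le\delta_n(y).$$

*Proof.* For $n$ large, $s_n\le1$ and $\delta_n\le1$ on $\mathcal Y_n$. Each summand of $\xi_n$ has mean $P_W(A)(e^{-s}-1)$, absolute value at most $e^y$, and second moment at most $4e^y$.

Split the indices into residue classes modulo $m=\lceil(\log n)^2\rceil$. If the overall average deviates from its mean by more than $\delta_n(y)$, so does the average over some class. Each class has size $N\ge n/(2m)$, and its joint law is within $Nb(m)$ of the product law in total variation [29]. Bernstein's inequality thus bounds the probability of a deviation by

$$2m\exp\Big(-\frac{n\delta_n(y)^2}{20me^y}\Big)+nb(m)=O\big(e^{-c'(\log n)^2}\big)$$

for some $c'>0$. The triples $(A,y,s)$ are nonrandom, and their number is polynomial in $n$. A union bound and the Borel–Cantelli lemma conclude the proof. □

The next lemma transfers bounds from log-quantiles to CTMs. Write $\Lambda_z(S)=\log\int_0^\infty e^{pS(z+s)-s}\,\mathrm ds$.

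**Lemma 9.** *Let $z\ge1$ and $0<\gamma'<1/p$. Suppose that $0\le T(z+s)-T(z)\le1+\gamma's$ for all $s\ge0$. There exist positive constants $\eta_0$, $C$ and $c$, depending only on $p$ and $\gamma'$, such that for every measurable function $S$:*

*(i) if $|S(y)-T(y)|\le\eta y$ for all $y\ge z$, with $\eta\le\eta_0$, then $|\Lambda_z(S)-\Lambda_z(T)|\le C\eta z$;*

*(ii) if $S\ge T$ on $[z,\infty)$ and $S\ge T+\Delta$ on $[z,z+1]$, with $\Delta\ge0$, then $\Lambda_z(S)-\Lambda_z(T)\ge c\Delta$.*

*Proof.* Let $\nu$ be the probability measure on $(0,\infty)$ with density proportional to $e^{pT(z+s)-s}$. This density lies between $(1-p\gamma')e^{-p-s}$ and $e^{p-(1-p\gamma')s}$. Moreover,

$$\Lambda_z(S)-\Lambda_z(T)=\log\int e^{p(S-T)(z+s)}\,\nu(\mathrm ds).$$

For $\eta\le(1-p\gamma')/(2p)$, the upper bound on the density gives $|\log\int e^{\pm p\eta s}\nu(\mathrm ds)|=O(\eta)$, which proves (i). In case (ii), Jensen's inequality bounds the difference from below by $p\Delta\,\nu([0,1])$, and the lower bound on the density concludes. □

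**Lemma 10.** *Let distributions $P_\omega$ and real numbers $\lambda_k(\omega)$ depend measurably on $\omega\in\{0,1\}^{\mathbb N}$. Suppose that, for all large $k$ and all $\omega,\omega'$ differing only in coordinate $k$, the laws of the two $n_k$-samples are within $1/2$ in total variation and $|\lambda_k(\omega)-\lambda_k(\omega')|\ge2\Delta_k$. Then, for any estimators $\tilde\lambda_k$ based on $n_k$ observations, there is $\omega$ such that*

$$\limsup_{k\to\infty}\mathbb P_\omega\big(|\tilde\lambda_k-\lambda_k(\omega)|\ge\Delta_k\big)\ge1/4.$$

*Proof.* The events $\{|\tilde\lambda_k-\lambda_k(\omega)|<\Delta_k\}$ and $\{|\tilde\lambda_k-\lambda_k(\omega')|<\Delta_k\}$ are disjoint. The two error probabilities therefore sum to at least $1/2$, and the error probability averaged over a uniform $\omega$ is at least $1/4$. By the reverse Fatou lemma, the average of the upper limit is also at least $1/4$. □

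## Appendix B. Proofs of main results

**Proof of Proposition 1.** (i) Set $\ell(y)=\log L(e^y)$ and $\bar\rho_j=\rho_2+\dots+\rho_j$. Taking $x=e$ in ($\mathbf B_J$) gives

$$\ell(y+1)-\ell(y)=\sum_{j=2}^Jc'_je^{\bar\rho_jy}+o(e^{\bar\rho_Jy})$$

for some constants $c'_j$. By summation, $\ell(y+m)$ converges as the integer $m$ tends to infinity. The limit $\ell_\infty$ does not depend on $y$, because $L$ is slowly varying. The same summation yields

$$T(y)=\gamma y+\ell_\infty-\sum_{j=2}^J\frac{c'_j}{1-e^{\bar\rho_j}}\,e^{\bar\rho_jy}+o(e^{\bar\rho_Jy}).$$

Finally, $e^{\bar\rho_jy}-1$ is the eLU activation evaluated at $\bar\rho_jy<0$.

(ii) By (O1), $G$ is eventually continuous and strictly decreasing. The function $f(y)=\log G^{-1}(e^{-y})$ is tame and $O(y)$. By (O1) and l'Hôpital's rule, $f'$ is eventually bounded. The assumption reads

$$-\log\big(1-F(e^{f(y)})\big)=y+O(e^{-\beta y}).$$

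Hence $f(y-Ce^{-\beta y})\le T(y)\le f(y+Ce^{-\beta y})$ for some $C$ and all large $y$, and the result follows. □

**Proof of Proposition 2.** Suppose that $\theta^\star$ is not generic. By (O2), it lies in a non-open 0-definable cell, so one of its coordinates is a 0-definable function of the others. Substituting this function in $g$ contradicts the minimality of $d$. Thus $\theta^\star$ is generic.

Let $N\subset\mathbb R^{d+D}$ be 0-definable with empty interior. The set of $\theta$ for which $N_\theta$ has nonempty interior is 0-definable, and it has empty interior by (O2). It therefore omits $\theta^\star$, so $N_{\theta^\star}$ is Lebesgue-null. There are only countably many such sets $N$. □

**Proof of Theorem 3.** If a 0-definable set $P$ contains a generic point, it contains a neighbourhood of that point, since $P\setminus\operatorname{int}P$ is 0-definable with empty interior. In other words, a first-order property of $(\theta,w)$ with only rational constants *spreads* from $(\theta^\star,w^\star)$ to a box around it. We use this finitely many times, each time shrinking $B\times V$ and increasing the integer $K$.

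*Step 1: regularity.* The set of $(\theta,w,y)$ near which $g$ is not $C^1$ is 0-definable with empty interior. By (O2) and genericity, its fibre over $(\theta^\star,w^\star)$ has empty interior, and is thus finite. By (O1) and l'Hôpital's rule, $\partial_yg_{\theta^\star}(w^\star,y)$ has a finite limit.

Hence, for some $K$, the following holds at $(\theta^\star,w^\star)$: for all $y\ge K$, $g$ is $C^1$ near $(\theta,w,y)$, $|g|\le Ky$ and $|\partial_yg|\le K$. This property spreads.

*Step 2: derivatives with respect to the weights.* Fix $i\le d$. At $(\theta^\star,w^\star)$, the ratio $\partial_{\theta_i}g/y$ has a limit. Suppose that it is $+\infty$. For some integer $K'\ge K$, the property "$\partial_{\theta_i}g\ge0$ for $y\ge K'$, and $\partial_{\theta_i}g/y\to+\infty$" then spreads. Let $e_i$ be the $i$-th coordinate vector. For small $\eta>0$, Fatou's lemma gives

$$\infty=\liminf_{y\to\infty}\int_0^\eta\frac{\partial_{\theta_i}g_{\theta^\star+te_i}(w^\star,y)}{y}\,\mathrm dt=\liminf_{y\to\infty}\frac{g_{\theta^\star+\eta e_i}(w^\star,y)-g_{\theta^\star}(w^\star,y)}{y}\le2K,$$

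a contradiction. The limit $-\infty$ is excluded in the same way.

After increasing $K$, we thus have $\|\nabla_\theta g\|_1\le Ky$ for all $y\ge K$ at $(\theta^\star,w^\star)$. This spreads too, and (3) follows. If $d=0$, the proof is complete.

*Step 3: the infinitesimal inequality.* Apply Lemma 7 to the functions $\partial_{\theta_i}g_{\theta^\star}(w^\star,\cdot)$. For $K$ large, the following holds at $(\theta^\star,w^\star)$: for all $v\in\mathbb R^d$, $y\ge K$ and $z\ge y+d$,

$$|v\cdot\nabla_\theta g_\theta(w,z)|\le z\,y^{2d-1}\max_{0\le j<d}|v\cdot\nabla_\theta g_\theta(w,y+j)|. \tag{B.1}$$

This property spreads, so we may assume that it holds on $B\times V$.

*Step 4: integration along short arcs.* Integrating (B.1) along the segment from $\theta$ to $\theta'$ would not suffice, because the values on the window may travel far and come back. We use (O4) to choose a better path. Set

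$$O_{w,y}(\theta)=\big(g_\theta(w,y+j)\big)_{0\le j<d},\qquad\Gamma_{w,y,\epsilon}=\{(O_{w,y}(\theta),\epsilon\theta):\theta\in B\}\subset\mathbb R^{2d},$$

for $w\in V$, $y\ge K$ and $\epsilon>0$. Let $\Gamma^1,\dots,\Gamma^N$ and $M$ be given by (O4) for this family.

Suppose that the points associated with $\theta$ and $\theta'$ lie in the same piece $\Gamma^\ell_{w,y,\epsilon}$. Join them by an arc as in (O4), parameterized by arc length. It has the form $t\mapsto(O_{w,y}(\theta(t)),\epsilon\theta(t))$, where $\theta(\cdot)$ is a Lipschitz path in $B$. By (B.1), for almost every $t$,

$$\Big|\frac{\mathrm d}{\mathrm dt}g_{\theta(t)}(w,z)\Big|\le z\,y^{2d-1}\Big\|\frac{\mathrm d}{\mathrm dt}O_{w,y}(\theta(t))\Big\|_2\le z\,y^{2d-1}.$$

Integrating, we obtain

$$|g_\theta(w,z)-g_{\theta'}(w,z)|\le Mz\,y^{2d-1}\big(\|O_{w,y}(\theta)-O_{w,y}(\theta')\|_2+\epsilon\|\theta-\theta'\|_2\big). \tag{B.2}$$

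Let $P^\ell$ be the set of $(\theta,w,y)$ such that $(O_{w,y}(\theta),\epsilon\theta)\in\Gamma^\ell_{w,y,\epsilon}$ for all sufficiently small $\epsilon$. By o-minimality, the definable sets $P^1,\dots,P^N$ cover $B\times V\times[K,\infty)$. Fix an integer $M'\ge M\sqrt d$ and let $\epsilon\to0$ in (B.2). Whenever $(\theta,w,y)$ and $(\theta',w,y)$ belong to the same $P^\ell$, we get

$$|g_\theta(w,z)-g_{\theta'}(w,z)|\le M'z\,y^{2d-1}\|O_{w,y}(\theta)-O_{w,y}(\theta')\|_\infty\quad\text{for all }z\ge y+d. \tag{B.3}$$

*Step 5: reduction to one piece.* The formulas defining $P^1,\dots,P^N$ may contain a vector of real constants. Consider the values of this vector for which the resulting sets cover $B\times V\times[K,\infty)$ and satisfy (B.3). They form a nonempty 0-definable set. By (O3), we may therefore take the $P^\ell$ to be 0-definable.

By o-minimality, there are an index $\ell$ and an integer $K'\ge\max(K,M')$ such that $(\theta^\star,w^\star,y)\in P^\ell$ for all $y\ge K'$. This property spreads to a smaller box. On that box, (B.3) holds for all $\theta,\theta',w$ and all $y\ge K'$. Since $y\ge M'$, it implies (4). □

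**Proof of Proposition 4.** (i) Consider the curves

$$h^\pm=g_{\theta'}(\cdot,y)\pm(Ke^{-\beta y}+\eta),$$

where $\theta'\in B$ and $\eta>0$ are rational and $y>K$ is dyadic. Consider also the sets $A=Q\cap V$, where $Q$ is a dyadic cube of side at most one. These objects are countably many. By the ergodic theorem, almost surely and for all of them,

$$Z_n(A,h^\pm,y)\to\int_A\Big(e^y\big(1-F(e^{h^\pm(w)}\mid w)\big)-1\Big)P_W(\mathrm dw). \tag{B.4}$$

Suppose that, on this event, the model is retained infinitely often. Along a subsequence, $\hat\theta_n\to\theta\in B$. Fix $y$ and $\eta$, and choose a rational $\theta'\in B$ with $Ky\|\theta-\theta'\|_\infty<\eta/2$. For $n$ large in the subsequence, $y\in\mathcal Y_n$, $A\in\mathcal A_n$, and (3) gives

$$h^-\le g_{\hat\theta_n}(\cdot,y)-\tau_n(y),\qquad g_{\hat\theta_n}(\cdot,y)+\tau_n(y)\le h^+ .$$

The statistic $Z_n$ is nonincreasing in $h$, and $\delta_n(y)\to0$. By (6), the limit (B.4) is therefore nonpositive for $h^+$ and nonnegative for $h^-$. As this holds for all $Q$, the integrands have the same signs $P_W$-almost everywhere on $V$. Hence $T(w,y)\le h^+(w)$, and $T(w,y')\ge h^-(w)$ for every $y'>y$.

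Let $\eta\to0$. For almost every $w\in V$, every dyadic $y>K$ and every $y'>y$, we obtain

$$T(w,y)\le g_\theta(w,y)+Ke^{-\beta y},\qquad T(w,y')\ge g_\theta(w,y)-Ke^{-\beta y}.$$

Since $T(w,\cdot)$ is monotone and $g$ is continuous, (5) holds with $\theta^\star=\theta$. The model is thus true, which proves (i).

(ii) Fix $\theta^\star$ satisfying (5), and let $\theta_n^\circ$ be a point of $B_n$ nearest to it. We work on the almost sure event where the conclusion of Lemma 8 holds and the inequality in (5) holds at every $W_i\in V$. Let $n$ be large.

By (3), $|g_{\theta^\circ_n}-g_{\theta^\star}|<1/n$ on $V\times\mathcal Y_n$. Hence $|T(w,y)-g_{\theta_n^\circ}(w,y)|<\tau_n(y)$ for $y\in\mathcal Y_n$, at every $w$ where (5) holds. By (A.4) and Lemma 8 with $s=0$, the weight $\theta^\circ_n$ is admissible. The model is therefore retained.

Next, let $y=y_n+j$ with $0\le j<d$. Then $\tau_n(y)=O(r_n)$ and $\delta_n(y)=O((\log n)^2r_n)$. By (3) and (5), at every $w$ where (5) holds,

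$$|T(w,y\pm s_n)-g_{\theta^\circ_n}(w,y)|+\tau_n(y)\le Ks_n+O(r_n)<t_n. \tag{B.5}$$

The two sets

$$A^\pm=\{w\in V:\pm(g_{\hat\theta_n}(w,y)-g_{\theta_n^\circ}(w,y))>t_n\}$$

belong to $\mathcal A_n$. At the sample points in $A^+$, (B.5) gives $g_{\hat\theta_n}(\cdot,y)-\tau_n(y)>T(\cdot,y+s_n)$. Combining (6), (A.4) and Lemma 8, we get

$$-\delta_n(y)\le\xi_n(A^+,y,s_n)\le-P_W(A^+)(1-e^{-s_n})+\delta_n(y).$$

At the sample points in $A^-$, we have $g_{\hat\theta_n}(\cdot,y)+\tau_n(y)<T(\cdot,y-s_n)$, and similarly

$$\delta_n(y)\ge\xi_n(A^-,y,-s_n)\ge P_W(A^-)(e^{s_n}-1)-\delta_n(y).$$

It follows that $P_W(A^\pm)\le4\delta_n(y)/s_n=O((\log n)^{-2})$, which is summable along $n=2^k$.

We now apply the Borel–Cantelli lemma under $P_W$, with the data fixed. Almost every $w\in V$ lies in only finitely many of these sets. For such a $w$ and $n$ large,

$$\max_{0\le j<d}|g_{\hat\theta_n}(w,y_n+j)-g_{\theta^\star}(w,y_n+j)|\le t_n+1/n\le2t_n.$$

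Thus $\theta^\star\in\Theta_n(w)$, and (5) gives $T(w,z)\in I_n(w,z)$ for all $z\ge\log n$. □

**Proof of Theorem 5.** It suffices to consider $n=2^k$, since replacing $n$ by $2^{\lfloor\log_2n\rfloor}$ changes the bounds by a constant factor.

Write $f=g_{\theta^\star}$ as in Proposition 2. Since $W$ has a density, $(\theta^\star,w)$ is generic for $P_W$-almost every $w\in\Omega$. At such a point, apply Theorem 3. Shrink $V$ so that $V\subset\Omega$, and increase $K$ so that $K\ge K_0$. Then $(g,B,V,K,\beta)$ is a true model satisfying (4), and $w\in V$. Let $i=i(w)$ be its index in the list.

For this model and $n$ large, $y_n+d\le\log n$. Any two weights in $\Theta_n(w)$ give values that differ by at most $4t_n$ on the anchor window. By (4), for $z\ge\log n$, the length of $I_n(w,z)$ is thus at most

$$4t_nz\,y_n^{2d}+2Ke^{-\beta z}\le5z(\log n)^{2d+5}r_n. \tag{B.6}$$

The list is countable, so the conclusions of Proposition 4 hold for all models simultaneously, almost surely and for almost every $w$. For $n$ large, we have $k\ge i$ and the $i$-th model is retained. Moreover, each of $\Pi_1,\dots,\Pi_i$ is either the identity or the projection onto an interval containing $T(w,z)$, for every $z\ge\log n$.

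Whatever its input, the output of $\Pi_i$ is within the distance (B.6) of $T(w,z)$. The maps $\Pi_{i-1},\dots,\Pi_1$ are 1-Lipschitz and fix $T(w,z)$, so they cannot increase this distance. This proves (8).

Now let $p\gamma(w)<1$ and choose $\gamma'\in(\gamma(w),1/p)$. By (O1) and l'Hôpital's rule, $\partial_yf(w,y)\to\gamma(w)$. Hence $T(w,\cdot)$ satisfies the assumption of Lemma 9 for all large $z$. Lemma 9(i), together with (1), (7) and (8), yields (9).

Finally, ($\mathbf T_\beta$) implies ($\mathbf T_{\beta'}$) for every rational $\beta'<\beta$. This gives the statement for irrational $\beta$. □

**Proof of Theorem 6.** In both parts, $X=\exp(T_\omega(E))$, where $E$ is standard exponential and $T_\omega$ is continuous and strictly increasing. The law of $X$ is then continuous, with log-quantile function $T_\omega$. We denote by $\omega,\omega'$ two sequences that differ only in coordinate $k$, with $\omega_k=0$ and $\omega'_k=1$.

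(i) By (O1), we may modify $f$ on a half-line $(-\infty,y_0]$ so that it is strictly increasing and Lipschitz on $\mathbb R$. For a small $\eta>0$, set

$$n_k=2^k,\qquad x_k=\frac{\log n_k}{2\beta+1},\qquad a_k=\eta e^{-\beta x_k}=\eta\,n_k^{-\beta/(2\beta+1)}.$$

Then $\sum_{l\ge k}a_l=C_\beta a_k$, where $C_\beta$ depends only on $\beta$. Choose $\eta$ so small that $A=\sum_{k\ge1}a_k\le1$ and $p\gamma(1+A)<1$. Following the idea of [17], we change the slope beyond each $x_k$:

$$\psi_\omega(y)=y+\sum_{k\ge1}\omega_ka_k\,\sigma^{\mathtt R}(y-x_k),\qquad T_\omega=f\circ\psi_\omega .$$

With $a=1+\sum_k\omega_ka_k$ and $b=\sum_k\omega_ka_kx_k$, we have

$$0\le\psi_\omega(y)-(ay-b)\le\eta e^{-\beta y}\sum_{k:\,x_k>y}(x_k-y)e^{-\beta(x_k-y)}=O(e^{-\beta y}),$$

because $(x_k)$ is an arithmetic progression. Thus $T_\omega$ has the required form.

Let $h$ and $\tilde h$ be the hazard rates of $\psi_\omega(E)$ and $\psi_{\omega'}(E)$. They are reciprocals of slopes of $\psi_\omega$ and $\psi_{\omega'}$, so they lie in $[1/2,1]$. They coincide below $\psi_\omega(x_k)$. Above this point, they differ by at most $\sum_{l\ge k}a_l=C_\beta a_k$. With $\bar G$ the survival function of $\psi_\omega(E)$, the Kullback–Leibler divergence between the two laws is

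$$\int\bar G\,\Big(h\log\frac h{\tilde h}-h+\tilde h\Big)\le\int\bar G\,\frac{(h-\tilde h)^2}{\tilde h}\le2C_\beta^2a_k^2\int_{\psi_\omega(x_k)}^\infty\bar G\le4C_\beta^2a_k^2e^{-x_k}=\frac{4C_\beta^2\eta^2}{n_k}.$$

For $\eta$ small, Pinsker's inequality shows that the $n_k$-samples are within $1/2$ in total variation.

Let $z=z_{n_k}$, so that $z\ge(2\beta+1)x_k$. For $k$ large and $y\in[z,z+1]$, both $\psi_\omega(y)$ and $\psi_{\omega'}(y)$ belong to $[z,3z]$. Their difference is $a_k(y-x_k)\ge2\beta a_kz/(2\beta+1)$. Hence $T_{\omega'}\ge T_\omega$ everywhere, and

$$T_{\omega'}-T_\omega\ge\frac{2\beta}{2\beta+1}\,m_{n_k}a_kz\quad\text{on }[z,z+1].$$

The assumption of Lemma 9 holds for $k$ large, uniformly in $\omega$, with any $\gamma'\in(\gamma(1+A),1/p)$. By Lemma 9(ii), the two log-CTMs differ by at least a constant times $m_{n_k}a_kz$. Lemma 10 concludes the proof of (i).

(ii) Let $\phi\ge0$ be a $C^\infty$ function supported in $[3/2,4]$ and equal to one on $[2,3]$. Set $n_k=2^{4^k}$ and

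$$T_\omega(y)=\gamma y+\ell_\omega(y),\qquad\ell_\omega(y)=\sqrt y+\sum_{k\ge k_0}\omega_k\,\phi(y/\log n_k).$$

The summands have disjoint supports, and the $j$-th derivative of their sum is $O(y^{-j})$, uniformly in $\omega$. For $k_0$ large, $T_\omega$ is therefore strictly increasing. Moreover, every derivative of $\ell_\omega$ is asymptotically equivalent to the corresponding derivative of $\sqrt y$.

Taylor's formula at $y=\log t$ gives ($\mathbf B_J$) for every $J$, with $R_j(x)=(\log x)^{j-1}/(j-1)!$ and

$$A_2(t)=\ell'_\omega(y)\sim\frac1{2\sqrt y},\qquad A_j(t)=\frac{\ell_\omega^{(j-1)}(y)}{\ell_\omega^{(j-2)}(y)}\sim\frac{5/2-j}{y}\quad(j\ge3).$$

These functions are slowly varying in $t$ in absolute value, so all $\rho_j$ are zero.

Build the samples for $\omega$ and $\omega'$ from the same exponential variables. They coincide unless one of these variables exceeds $\frac32\log n_k$, which has probability at most $n_k^{-1/2}$. On the other hand, $T_{\omega'}\ge T_\omega$ everywhere, and $T_{\omega'}=T_\omega+1$ on $[z,z+1]$ for $z=2\log n_k$. Lemma 9(ii) and Lemma 10 give the result. □
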